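\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Reg}{\mathcal{R}eg}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\title{The Minimax Regret of Federated Partially Observed Restless Bandits for Every Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a federated restless multi-armed bandit (RMAB), each of $M$ agents selects $K$ of $N$ Markov arms in each of $T$ slots and sees only the states of the selected arms. The agents learn the common dynamics through a server. For $S$-state arms and bias span $D$, Tong \emph{et al.} stated a Bayesian regret bound of $\tO(DSN^{3/2}\sqrt{T/(KM)})$ plus a term linear in $T$, with a number of communication rounds growing like $\sqrt T$. Under their span assumption, we prove a worst-case bound with leading term $\tO(\min\{DSN,S^4\sqrt{DKN}\}\sqrt{T/M})$, no linear term, and a number of rounds polylogarithmic in $M$ and $T$. We then determine the trade-off between regret and communication. Suppose that the active transition matrices contract by a factor $1-1/\tau$, with arbitrary passive dynamics. For fixed $S$, $N\ge2K$ and large $T$, the minimax regret per agent with $R$ scheduled rounds is
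\[
\widetilde\Theta\Big(\sqrt{\tau KNT/M^{1-2^{-R}}}\Big).
\]
Thus about $\log_2\log_2M$ rounds give linear speedup, however long the horizon. The exponent of $M$ does not improve if agents may trigger the rounds, and scheduled rounds cannot attain it without contraction. The guarantees are statistical: our algorithms rely on exact planning.
\end{abstract}

\section{Introduction}
Devices that work in statistically identical environments can learn a resource allocation policy together. Secondary users of a cognitive radio network are a typical example. Each senses a few channels per slot while all channels keep evolving. Pooling the observations of $M$ users should divide the regret of each by $\sqrt M$, but every exchange with the server has a cost. This raises two questions: how small can the regret be, and how many exchanges does that take?

Tong, Li, Fu, Zhang and Letaief \cite{tong} modeled this task as a federated online RMAB. They proposed FedTSWI, which combines Thompson sampling with the Whittle index policy. Their Theorem~1 states the bound
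\begin{equation}\label{eq:old}
\mathcal O\Big(DSN\sqrt{NT\log T/(KM)}\Big)+\mathcal O(\varepsilon_{\rm W}T),
\end{equation}
where $D$ bounds the span of the bias and $\varepsilon_{\rm W}$ is the suboptimality of the index policy. The bound is an average over a prior, and no lower bound accompanies it. Since each episode is at most one slot longer than the previous one, the algorithm communicates $\Omega(\sqrt T)$ times.

Three difficulties stand in the way of a sharp result. First, an arm is observed after delays of arbitrary length, so the learner must predict all powers of an unknown matrix. Second, the budget couples the arms, and a bound through the joint span loses powers of $N$ and $K$. Third, with few rounds, each agent must collect the data that the whole population will need in a much longer next phase.

This paper resolves these difficulties. Theorem~\ref{th:trig} improves \eqref{eq:old} under the span assumption alone. Theorem~\ref{th:sched}, the main result, bounds the regret for every number $R$ of rounds. Theorem~\ref{th:low} matches it in $\tau,K,N,T,M$ and $R$ simultaneously, up to logarithms.

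\subsection{Related Work}
For one agent and $K=1$, Ortner \emph{et al.} \cite{ortner} obtained $\tO(\sqrt T)$ regret against the optimal policy, with a constant exponential in $N$. Jung \emph{et al.} \cite{jung} proved a polynomial Bayesian bound under span and mixing assumptions. Wang \emph{et al.} \cite{rucb} obtained $\tO(T^{2/3})$ regret for birth--death arms. Barak \emph{et al.} \cite{barak} recently proved gap-dependent logarithmic regret against the myopic policy. The results of \cite{akbar,wu} scale polynomially in $N$, but concern arms whose states are always visible. Table~\ref{tab} compares the closest bounds.

For independent rewards, Wang \emph{et al.} \cite{wanghu} achieved linear speedup with communication independent of $T$ by letting the agents first learn alone, as we also do. Karpov and Zhang \cite{karpov} gave gap-dependent trade-offs between rounds and regret. Our schedule adapts the grid of batched bandits \cite{perchet,gao}, which has also been used in episodic Markov decision processes (MDPs) \cite{batchrl}. Liang \emph{et al.} \cite{liang} obtained communication logarithmic in the number of episodes for federated learning with linear function approximation. None of these works covers partially observed restless arms.

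We borrow optimism over models of bounded span \cite{regal}, likelihood confidence sets \cite{omle}, the eluder pigeonhole argument \cite{eluder}, sensitivity scores with randomized updates \cite{kong}, and the control of total variance through a squared value function \cite{azar,zhangji}. The hard arm in our lower bound adapts the two-state MDP of \cite{ucrl}.

\begin{table}[h]
\centering
\caption{Leading Regret Terms, up to Logarithms. Here $H\le D+1$, and $H\le\tau+1$ Under Contraction.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c}
\hline
&\textbf{setting}&\textbf{regret per agent}&\textbf{rounds}\\\hline\hline
Ref.~\cite{ortner}&worst case, $M=K=1$&$\sqrt T$ times a factor exponential in $N$&--\\
Ref.~\cite{jung}&Bayesian, $M=1$, span and mixing&$DSN\sqrt{KT_{\rm mix}T}$&--\\
Ref.~\cite{tong}&Bayesian, span&$DSN^{3/2}\sqrt{T/(KM)}+\varepsilon_{\rm W}T$&$\Omega(\sqrt T)$\\\hline
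Theorem~\ref{th:trig}&worst case, span&$\min\{HSN,S^4\sqrt{HKN}\}\sqrt{T/M}$&$\tO(NS^8)$\\
Theorem~\ref{th:sched}&worst case, contraction&$S^4\sqrt{HKNT/M^{1-2^{-R}}}$&$R$\\
Theorem~\ref{th:low}&lower bound, contraction&$\sqrt{\tau KNT/M^{1-2^{-R}}}$&$R$\\\hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{s:model} sets up the problem, and Section~\ref{s:frame} develops the tools for estimation and planning. Section~\ref{s:alg} gives the algorithms and the regret bounds. Section~\ref{s:case} applies them to channel access, and Section~\ref{s:end} lists open problems. The appendices contain all proofs.

\section{System Model and Problem Statement}\label{s:model}
\subsection{System Model}
Let $S,T\ge2$ and $1\le K<N$. Arm $n$ has $S$ states, a known reward function $r_n$ with values in $[0,1]$, and an unknown pair $\theta_n=(\theta_n^0,\theta_n^1)$ of stochastic matrices. Each of the $M$ agents has its own independent copy of the arms. In each slot an agent selects a set $a$ of $K$ arms, observes their states and collects their rewards. Selected arms then move according to $\theta_n^1$ and the others according to $\theta_n^0$, all independently.

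\subsection{The Information-State MDP}
As in \cite{ortner,jung}, an arm has \emph{context} $c=(s,k)$ if it was last seen $k\ge1$ slots ago, in state $s$. We call $k$ its \emph{age}. Its current state then has the law
\[
p_{\theta_n}(\cdot|c)=e_s^\top\theta_n^1(\theta_n^0)^{k-1}.
\]
An \emph{information state} is a vector $\xi=(c_1,\dots,c_N)$ of contexts. The initial contexts are given. Their ages are at most $T$, and at most $K$ of an agent's ages equal $1$.

Write $P_\theta f(\xi,a)$ for the expectation of $f$ at the next information state, and put $r(\xi)=\sum_{n:k_n=1}r_n(s_n)$. Agent $m$ earns $r(\xi^m_{t+1})$ in slot $t$, and $r(\xi_t^m)\le K$ for all $t$. For functions $f_n$ of one context, we write $f(\xi,a)=\sum_{n\in a}f_n(c_n)$.

The \emph{arm span} of a function of $\xi$ is the supremum of its change when one context is altered. Its span is at most $N$ times its arm span.

\begin{assumption}\label{a:span}
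For a known $H\ge1$, there are a number $\rho(\theta)$ and a function $h_\theta$ of arm span at most $H$ such that
\begin{equation}\label{eq:bell}
\rho(\theta)+h_\theta(\xi)=r(\xi)+\max_aP_\theta h_\theta(\xi,a)\quad\text{for all }\xi .
\end{equation}
\end{assumption}
Let $\Theta_H$ be the set of such models. The number $\rho(\theta)$ is the optimal average reward. If the belief MDP has a bias $V$ of span at most $D$, as assumed in \cite{tong}, then $h_\theta=r+V$ satisfies Assumption~\ref{a:span} with $H=D+1$. The next condition is needed only for scheduled communication.

\begin{assumption}\label{a:contr}
For a known $\tau\ge1$, any two rows of each active matrix $\theta_n^1$ are within total variation distance $1-1/\tau$.
\end{assumption}
By Lemma~\ref{l:bonus} below, this implies Assumption~\ref{a:span} with $H=\tau+1$. We write $\Theta_{H,\tau}$ for the models satisfying both assumptions, and then always take $H\le\tau+1$.

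\subsection{Protocols and Regret}
\begin{definition}[Protocol]
In a \emph{round}, held at the end of a slot, the server and the agents may exchange any information. Between rounds, an agent uses only what it has received, its own observations and random bits. A protocol is \emph{scheduled} if the slots of its rounds are fixed in advance. It is \emph{triggered} if a round is held when some agent requests one.
\end{definition}

\begin{definition}[Regret]
The regret per agent on the model $\theta$ is
\[
\Reg(T)=T\rho(\theta)-\frac1M\sum_{m=1}^M\E_\theta\sum_{t=1}^Tr(\xi^m_{t+1}).
\]
\end{definition}

\section{Federated Optimistic Framework}\label{s:frame}
The symbol $\lesssim$ hides absolute constants, and $\tO$ also hides powers of the logarithm $\iota$ defined next. For a sufficiently large absolute constant $C_0$, set
\[
\nu=(SNMTH)^{-3},\quad\iota=\log(1/\nu),\quad\epsilon=\frac1{SN^2H},\quad\beta=C_0S^2\iota,\quad d=S^6\iota^5,\quad\Lambda=N\beta d=\tO(NS^8).
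\]

\subsection{Confidence Sets for Dynamics Estimation}
Let $\vartheta,\vartheta'$ range over all pairs of stochastic matrices for one arm. For $\epsilon'\in\{\nu,\epsilon\}$ define
\[
\ell_c^{\epsilon'}(\vartheta,\vartheta')=\sum_x\frac{(p_\vartheta(x|c)-p_{\vartheta'}(x|c))^2}{p_\vartheta(x|c)+p_{\vartheta'}(x|c)+\epsilon'}\in[0,2],\qquad\Hel(p,p')=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2 .
\]
For the two laws $p,p'$ at $c$, we have
\[
\tfrac13\|p-p'\|_1^2\le\ell_c^\epsilon\le\ell_c^\nu\le2\Hel(p,p').
\]
Moreover, $\ell_c^{\epsilon'}$ lies between $\Hel(p+\epsilon'/2,p'+\epsilon'/2)$ and twice that quantity. It therefore obeys the triangle inequality up to a factor $4$.

A data set $\cD$ for one arm is a multiset of pairs (context, observed state). Let $\ell_\cD^{\epsilon'}$ be the sum of $\ell_c^{\epsilon'}$ over $\cD$. Let $\#(c;\cD)$ be the multiplicity of $c$, and $\hat p_c$ the empirical law at $c$. The confidence set $\cC(\cD)$ consists of the $\vartheta$ whose log-likelihood is within $\beta$ of the maximum and which satisfy
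\[
\#(c;\cD)\,\Hel(\hat p_c,p_\vartheta(\cdot|c))\le\beta/S\quad\text{for every observed }c.
\]
It depends only on counts, so agents need not upload trajectories.

A \emph{stream} of arm $n$ is an adapted sequence of at most $MT$ pairs $(c_i,x_i)$, with ages at most $2T$, in which $x_i$ has conditional law $p_{\theta_n}(\cdot|c_i)$. The observations of that arm by one agent, or by all agents, in a fixed time interval form a stream.

\begin{lemma}\label{l:conf}
With probability at least $1-3\nu$, every prefix $\cD$ of a stream satisfies $\theta_n\in\cC(\cD)$ and $\ell_\cD^\nu(\theta_n,\vartheta)\lesssim\beta$ for all $\vartheta\in\cC(\cD)$. We then call the stream \emph{regular}.
\end{lemma}
\begin{proof}See Appendix~\ref{p:conf}.\end{proof}

We measure uncertainty by a \emph{width} $u$ and, for a cap $0<\sigma_0\le\epsilon/\beta$, by a \emph{score} $\sigma$:
\begin{equation}\label{eq:scores}
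u(c;\cD)=\sup_{\vartheta,\vartheta'\in\cC(\cD)}\ell_c^\nu(\vartheta,\vartheta'),\qquad
\sigma(c;\cD)=\min\Big\{\sigma_0,\ \sup_{\vartheta\in\cC(\cD)}\sup_{\vartheta'}\frac{\ell_c^\epsilon(\vartheta,\vartheta')}{1/M+\ell_\cD^\epsilon(\vartheta,\vartheta')}\Big\}.
\end{equation}
The score lets one agent anticipate the error that will remain after $M$ agents pool their data. The next lemma requires no mixing.

\begin{lemma}\label{l:count}
Cut a regular stream into consecutive batches $\cB_1,\cB_2,\dots$, and let $\cD_l$ be the data before $\cB_l$. Then
\[
\sum_l\min\Big\{1,\sum_{c\in\cB_l}u(c;\cD_l)\Big\}\lesssim\beta d,\qquad
\sum_l\min\Big\{1,\sum_{c\in\cB_l}\sigma(c;\cD_l)\Big\}\lesssim d.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{p:count}.\end{proof}

\subsection{Planning in an Estimated Model}
The following lemma bounds the cost of planning in a wrong model. It charges a variance of order $HK$ per slot, although the span of the bias can be $NH$.

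\begin{lemma}\label{l:step}
Let $\tilde\theta\in\Theta_H$, $Q=P_{\tilde\theta}$, $h=h_{\tilde\theta}$ and $g(\xi,a)=\max_{a'}Qh(\xi,a')-Qh(\xi,a)$. For $0<\eta\le1/(KNH^2)$, there is a function $F$ of span at most $2NH$ such that, whenever $r(\xi)\le K$,
\[
\rho(\tilde\theta)-r(\xi)\le P_\theta F(\xi,a)-F(\xi)+3g(\xi,a)+3\eta HK+e(\xi,a),
\]
where
\[
e(\xi,a)=\min\Big\{2NH,\ \frac3\eta\sum_{n\in a}\ell^\epsilon_{c_n}(\theta_n,\tilde\theta_n)\Big\}.
\]
\end{lemma}

\begin{lemma}\label{l:bonus}
Let $\theta$ satisfy Assumption~\ref{a:contr}, and let $b_n$ be functions of one context with values in $[0,G]$. There are a number $\rho(\theta,b)$ and a function $h_{\theta,b}$ of arm span at most $(\tau+1)(G+1)$ such that
\begin{equation}\label{eq:bellb}
\rho(\theta,b)+h_{\theta,b}(\xi)=r(\xi)+\max_a\{b(\xi,a)+P_\theta h_{\theta,b}(\xi,a)\}.
\end{equation}
The map $b\mapsto\rho(\theta,b)$ is nondecreasing and convex, and $\rho(\theta,0)=\rho(\theta)$.
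\end{lemma}
\begin{proof}Both lemmas are proved in Appendix~\ref{p:step}.\end{proof}

\section{The FedOT and FedOS Algorithms}\label{s:alg}
\subsection{Algorithm Description}
Both algorithms are federated and optimistic. FedOT uses triggered rounds and FedOS uses scheduled rounds. Maximizations over models are carried out to within $1/T$. If the feasible set is empty, any model of $\Theta_H$, respectively $\Theta_{H,\tau}$, is used.

\begin{algorithm}[h]
\caption{FedOT}
\begin{algorithmic}[1]
\For{each episode, until slot $T$}
\State The server pools all counts so far into $\cD_1,\dots,\cD_N$.
\State It maximizes $\rho(\tilde\theta)$ over $\Theta_H\cap\prod_n\cC(\cD_n)$ and broadcasts $\tilde\theta$ and the pooled counts.
\Repeat
\State Each agent plays a maximizing action in \eqref{eq:bell} for $\tilde\theta$.
\State For each selected arm $n$, it requests a round with probability $u(c_n;\cD_n)/2$.
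\Until{a slot contains a request}
\EndFor
\end{algorithmic}
\end{algorithm}

FedOS takes positive phase lengths $T_0,\dots,T_R$ that sum to $T$. Put $q_j=1+T_j/T_{j-1}$ and
\begin{equation}\label{eq:X}
B=SN^4\tau^2\Lambda,\qquad X=\max\Big\{\sqrt{HK\Lambda T_0}+B,\ \max_{1\le j\le R}\Big(\sqrt{HK\Lambda T_jq_j/M}+Bq_j\Big)\Big\}.
\end{equation}
The algorithm uses $\sigma_0=1/(2SN^3\tau\beta)$ and $\lambda=C_1X/(Nd)$, for a sufficiently large absolute constant $C_1$.

\begin{algorithm}[h]
\caption{FedOS}
\begin{algorithmic}[1]
\State Set $\mathcal G_n=\cC(\emptyset)$ for all $n$.
\For{phase $j=0,\dots,R$}
\State Each agent empties its local data sets $\cD_n$ and, for $T_j$ slots, repeats the following local episode:
\State\quad Freeze $u_n=u(\cdot;\cD_n)$, $\sigma_n=\sigma(\cdot;\cD_n)$ and $b_n=\lambda\sigma_n$.
\State\quad Maximize $\rho(\tilde\theta,b)$ over $\Theta_{H,\tau}\cap\prod_n(\mathcal G_n\cap\cC(\cD_n))$.
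\State\quad Play maximizing actions in \eqref{eq:bellb} for $(\tilde\theta,b)$, recording the data, until the sum of $(u+\sigma)(\xi_t,a_t)$ reaches $1$.
\State If $j<R$, the server pools the counts of this phase and broadcasts their confidence sets as the new $\mathcal G_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

The pooled set $\mathcal G_n$ keeps the current regret small. The bonus $b$ makes an agent visit every context that a nearly optimal policy would use, which makes the next pooled set accurate.

\subsection{Regret Upper Bounds}
\begin{theorem}\label{th:trig}
For every $\theta\in\Theta_H$, FedOT uses $\mathcal O(\Lambda)$ rounds in expectation, and
\[
\Reg(T)\lesssim\min\big\{HSN\iota^{3/2},\sqrt{HK\Lambda}\big\}\sqrt{T/M}+KNH^2\Lambda .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:trig}.\end{proof}

\begin{remark}
Up to logarithms, the first term in the minimum improves the coefficient in \eqref{eq:old} by $\sqrt{N/K}$ for every $S$. For fixed $S$, the second improves it by $\sqrt D\,N/K$. The bound holds for each model, and it has no linear term. It does have more logarithmic factors than \eqref{eq:old}, and an additive term. Some term that survives as $M\to\infty$ is unavoidable: if one of two arms always pays $1$ and the other $0$, the first slot costs $1/2$ on average.
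\end{remark}

\begin{theorem}\label{th:sched}
For every $\theta\in\Theta_{H,\tau}$, FedOS satisfies $\Reg(T)\lesssim(R+1)X$. In particular, with the schedules below cut off at slot $T$:
\begin{enumerate}
\item[(i)] For any $R\ge0$, the lengths $T_j=\lceil TM^{2^{-R}-2^{-j}}\rceil$ use at most $R$ rounds and give
\[
\Reg(T)\lesssim(R+1)\Big(S^4\iota^3\sqrt{HKNT/M^{1-2^{-R}}}+B\sqrt M\Big).
\]
\item[(ii)] The lengths $T_j=2^j\lceil T/M\rceil$ use at most $\lceil\log_2M\rceil$ rounds and give $\Reg(T)=\tO(S^4\sqrt{HKNT/M}+B)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{p:sched}.\end{proof}

\subsection{Regret Lower Bounds}
In the lower bounds, an instance consists of a model, reward functions and initial contexts.

\begin{theorem}\label{th:low}
Let $N\ge2K$, $\tau\ge2$ and $T\ge\tau NM/K$. For every scheduled protocol with at most $R$ rounds, some instance satisfying Assumption~\ref{a:contr} has
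\[
\Reg(T)\ge\frac1{120}\sqrt{\tau KNT/M^{1-2^{-R}}}.
\]
With unrestricted communication, the same holds with $M$ in place of $M^{1-2^{-R}}$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:low}.\end{proof}

These instances lie in $\Theta_{\tau+1}$. Hence, for fixed $S$, $H\ge3$ and $N\ge2K$, the leading term of Theorem~\ref{th:trig} is optimal up to logarithms.

\begin{corollary}\label{c:main}
Fix $S$. Let $N\ge2K$, $\tau\ge2$ and $T\ge M^2N^9\tau^3$. For every $R\ge0$, the minimax regret under Assumption~\ref{a:contr} with at most $R$ scheduled rounds is $\widetilde\Theta\big(\sqrt{\tau KNT/M^{1-2^{-R}}}\big)$.
\end{corollary}
\begin{proof}
Put $R^*=\lceil\log_2\log_2(2M)\rceil$, so that $M^{2^{-R^*}}\le2$. Apply Theorem~\ref{th:sched}(i) with $H=\tau+1$ and $\min\{R,R^*\}$ rounds. Since $B=\tO(N^5\tau^2)$, the additive term is absorbed. Theorem~\ref{th:low} gives the converse.
\end{proof}

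Two further bounds show that triggering does not improve the exponent of $M$, and that Assumption~\ref{a:contr} cannot be removed from the trade-off.

\begin{proposition}\label{pr:trig}
Let $N=2$, $K=1$, $\tau\ge2$ and $T\ge\tau M$. For every triggered protocol with at most $R$ rounds, some instance satisfying Assumption~\ref{a:contr} has
\[
\Reg(T)\gtrsim\frac{\sqrt{\tau T/M^{1-2^{-R}}}}{(R+1)^{11}\log(2M)}.
\]
\end{proposition}

\begin{proposition}\label{pr:need}
Let $N=2$, $K=1$, $S\ge3$ and $T\ge4SM$. For every scheduled protocol with at most $R$ rounds, some instance satisfying Assumption~\ref{a:span} with $H=1$ has $\Reg(T)\ge c_S\sqrt{T/M^{1-(1-1/S)^R}}$, where $c_S>0$ depends only on $S$.
\end{proposition}
\begin{proof}Both propositions are proved in Appendix~\ref{p:props}.\end{proof}

\section{Case Study: Multi-User Multi-Channel Access}\label{s:case}
Consider $N$ Gilbert--Elliott channels, as in \cite{tong}. Channel $n$ is good in the next slot with probability $\theta^n_{11}$ if it is good now, and with probability $\theta^n_{01}$ otherwise, whether or not it is sensed. Assumption~\ref{a:contr} reads $|\theta^n_{11}-\theta^n_{01}|\le1-1/\tau$. The four channels simulated in \cite{tong} satisfy it with $\tau=5$.

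For $T$ as in Corollary~\ref{c:main}, FedOS has regret $\tO(\sqrt{\tau KNT/M^{1-2^{-R}}})$ against the optimal sensing policy. Five rounds give $M^{1-2^{-R}}\ge M/2$ for up to $2^{32}$ users. For $N\ge2K$, the dependence on $K,N,T,M$ and $R$ is optimal already for memoryless channels, as shown at the end of Appendix~\ref{p:low}. Our proof that the factor $\sqrt\tau$ is necessary uses action-dependent dynamics, so it does not cover this special case.

\section{Conclusions and Future Works}\label{s:end}
For partially observed restless bandits with contracting active dynamics, $M$ agents that communicate $R$ times have the same minimax regret as $M^{1-2^{-R}}$ agents that communicate freely, up to logarithms and for long horizons. The optimal dependence on $S$ remains open, as does the smallest horizon for which the trade-off holds. Unlike FedTSWI, our algorithms plan in the joint information-state MDP and are not computationally efficient. It would be useful to identify classes of arms for which efficient planners attain the same rates.

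\appendices
\section{Proof of Lemma \ref{l:conf}}\label{p:conf}
Round each entry of $\vartheta$ up to a multiple of $1/(2SMT^2)$. The rounded matrices define vectors $\bar p(\cdot|c)\ge p_\vartheta(\cdot|c)$. For ages at most $2T$, their mass is at most $e^{1/(MT)}\le1+2/(MT)$. There are $J\le(2SMT^2+1)^{2S^2}$ roundings, and $\log(J/\nu)+1\le\beta$.

Write $p_i=p_{\theta_n}(\cdot|c_i)$ and $\bar p_i=\bar p(\cdot|c_i)$. Since $\sum_x\sqrt{\bar p_i(x)p_i(x)}\le1+\frac1{MT}-\frac12\Hel(\bar p_i,p_i)$, both
\[
\prod_i\frac{\bar p_i(x_i)}{p_i(x_i)}e^{-1/(MT)}\qquad\text{and}\qquad\prod_i\sqrt{\frac{\bar p_i(x_i)}{p_i(x_i)}}\;e^{\Hel(\bar p_i,p_i)/2-1/(MT)}
\]
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-2\nu$ they stay below $J/\nu$ for all roundings.

The first bound shows that no log-likelihood exceeds that of $\theta_n$ by more than $\beta$. For $\vartheta\in\cC(\cD)$, we have $\sum_i\log(\bar p_i(x_i)/p_i(x_i))\ge-\beta$, so the second bound gives $\sum_i\Hel(\bar p_i,p_i)\le3\beta$. Also $\Hel(p_\vartheta(\cdot|c_i),p_i)\le2\Hel(\bar p_i,p_i)+4/(MT)$. Hence $\ell_\cD^\nu(\theta_n,\vartheta)\lesssim\beta$.

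It remains to check the constraints at single contexts. The successive observations at a fixed $c$ can be realized as an initial segment of an i.i.d.\ sequence. Use $\Hel\le\mathrm{KL}$ and the method of types. For each $c$ and each multiplicity, $\theta_n$ violates the constraint with probability at most $(MT+1)^Se^{-\beta/S}$. The sum over the $2SMT^2$ choices is at most $\nu$. \qed

\section{Proof of Lemma \ref{l:count}}\label{p:count}
\emph{Step 1: powers of stochastic matrices lie near one small subspace.} We construct $\mathcal V\subset\mathbb C^{2T}$ with $\dim\mathcal V\lesssim S^4\iota^2$ and the following property. For every stochastic matrix $P$, probability row vector $\mu$ and state $x$, the vector $(\mu P^k(x))_{0\le k<2T}$ is within Euclidean distance $\nu/2$ of $\mathcal V$. By adding a state if necessary, assume $S\ge3$.

We use the Dmitriev--Dynkin inequality \cite{dd,ks}: every eigenvalue $w$ of an $S\times S$ stochastic matrix satisfies
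\[
\Re w+|\Im w|\tan(\pi/S)\le1 .
\]
Let $w_0\ne0$ be an eigenvalue of $P$. By Dirichlet's approximation theorem, there is $1\le q\le2S$ with $w_0^q=te^{\mathrm i\phi}$, $t>0$ and $|\phi|\le\pi/S$. The inequality for $P^q$ reads $t\cos(\pi/S-|\phi|)\le\cos(\pi/S)$. Therefore
\[
\log(1/t)\ge\int_{\pi/S-|\phi|}^{\pi/S}\tan y\,dy\ge\frac{\pi|\phi|}{2S}.
\]
With $z=(\log(1/t)-\mathrm i\phi)/q$, we get $w_0=\zeta e^{-z}$, where $\zeta^q=1$ and $|z|\le S\,\Re z$.

Cover $[1,2T)$ by $\mathcal O(S\iota)$ disjoint intervals $I=[k_0,k_0(1+\frac1{2S}))$. For an integer $J$, let $\mathcal V$ be spanned by the first $J$ coordinate vectors and the sequences $\zeta^kk^i\mathbf 1_I(k)$. Here $0\le i<J$, and $\zeta$ ranges over the roots of unity of order at most $2S$. Thus $\dim\mathcal V\lesssim S^3\iota J$.

Let $|w-w_0|\le\delta:=1/(16T)$ for some eigenvalue $w_0$. We claim that $(w^k)_k$ is within $e^22^{-J}$ of $\mathcal V$ in the supremum norm. This is clear if $|w|\le1/2$. Otherwise $|w_0|>1/4$, and $w=\zeta e^{-z-z'}$ with $|z'|\le1/(2T)$. On $I$, put $y=k_0\Re z$. The Taylor expansion of $e^{-(z+z')k}$ at $k_0$ with $J$ terms has error at most
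\[
e^{1-y}\,\frac{((y+1)/2)^J}{J!}\le e^22^{-J},
\]
which proves the claim.

Now write $\mu P^k(x)=\frac1{2\pi\mathrm i}\oint w^k[\mu(w-P)^{-1}](x)\,dw$, integrating over the boundary of the union of the $\delta$-discs around the eigenvalues. This contour has length at most $2\pi S\delta$. By Cramer's rule, the entries of the resolvent on it are at most $(3/\delta)^S$ in modulus. The distance to $\mathcal V$ is thus at most $S(48T)^S\sqrt{2T}\,e^22^{-J}$. This is at most $\nu/2$ for some $J\lesssim S\iota$.

\emph{Step 2: covers.} Let $p=p_{\theta_n}$, and consider only ages at most $2T$. The \emph{$x$-level} of $c$ is $\lfloor\log_2(p(x|c)+\nu)\rfloor$; it takes $\mathcal O(\iota)$ values. Say that a multiset $\cB$ \emph{covers} $c$ if, for all $x,\vartheta,\vartheta'$, the function $f=p_\vartheta(x|\cdot)-p_{\vartheta'}(x|\cdot)$ satisfies
\begin{equation}\label{eq:cover}
f(c)^2\le6\nu^2+3\sum_{c'\in\cB\text{ with the same $x$-level as }c}f(c')^2 .
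\end{equation}
The empty set covers nothing.

We claim that a sequence in which no context is covered by its predecessors has length $\mathcal O(S^6\iota^4)$. Classify its terms $(s,k)$ by $s$, by a state $x$ witnessing the failure of \eqref{eq:cover}, and by the $x$-level. There are $\mathcal O(S^2\iota)$ classes. Within one class the ages $k_1,\dots,k_L$ are distinct. Viewed as functions of the age, the witnesses $f_i\in[-1,1]^{2T}$ lie within $\nu$ of $\mathcal V$.

Let $\Pi$ be the orthogonal projection on $\mathcal V$, and put
\[
A_i=\frac{\nu^2}{2T}\Pi+(\mathrm{Id}-\Pi)+\sum_{j<i}e_{k_j}e_{k_j}^* .
\]
Then $f_i^*A_if_i\le2\nu^2+\sum_{j<i}f_i(k_j)^2<f_i(k_i)^2/3$. By Cauchy--Schwarz, $e_{k_i}^*A_i^{-1}e_{k_i}>3$, so $\det A_{i+1}>4\det A_i$. The matrix $E=(e_{k_1},\dots,e_{k_L})$ has orthonormal columns, whence
\[
4^L\le\frac{\det A_{L+1}}{\det A_1}=\det(\mathrm{Id}+E^*A_1^{-1}E)\le2^L(1+T/\nu^2)^{\dim\mathcal V}.
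\]
So $L\lesssim S^4\iota^3$, and the claim follows.

\emph{Step 3: pseudo-counts.} Let $\kappa(c;\cD)\le MT$ be the largest number of disjoint sub-multisets of $\cD$ that each cover $c$. Given any sequence of at most $MT$ contexts, place each term in the first of the bins $1,2,\dots$ that does not cover it. The index of that bin is at most one plus the term's pseudo-count among its predecessors. By Step 2, each bin has size $\mathcal O(S^6\iota^4)$. Hence
\[
\sum_i\frac1{1+\kappa(c_i;\{c_1,\dots,c_{i-1}\})}\lesssim S^6\iota^4\sum_{j\le MT}\frac1j\lesssim d .
\]

Apply this after sorting each batch $\cB_l$ so that the numbers $\kappa_i=\kappa(c_i;\cD_l)$ are nondecreasing. One more sample raises a pseudo-count by at most one. The batch therefore contributes at least $\sum_i1/(\kappa_i+i)$. If $i\le\kappa_i+1$ for all $i$, this is at least $\frac12\sum_i1/(1+\kappa_i)$. If $i>\kappa_i+1$ for some $i$, the first $i$ terms sum to at least $1/2$. Consequently,
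\begin{equation}\label{eq:pot}
\sum_l\min\Big\{1,\sum_{c\in\cB_l}\frac1{1+\kappa(c;\cD_l)}\Big\}\lesssim d .
\end{equation}

\emph{Step 4: widths and scores.} By \eqref{eq:pot}, it suffices to prove $u(c;\cD)\lesssim\beta/(1+\kappa)$ and $\sigma(c;\cD)\lesssim1/(1+\kappa)$, where $\cD$ is a prefix and $\kappa=\kappa(c;\cD)$.

Say that $\vartheta$ \emph{$\epsilon'$-matches} at $c$ if $|p_\vartheta(x|c)-p(x|c)|\le(p(x|c)+\epsilon')/2$ for all $x$. If $\cB$ covers $c$ and $\vartheta$ $\epsilon'$-matches on $\cB\cup\{c\}$, then for every $\vartheta'$,
\begin{equation}\label{eq:transfer}
\ell_c^{\epsilon'}(\vartheta,\vartheta')\lesssim\ell_\cB^{\epsilon'}(\vartheta,\vartheta')+S\nu .
\end{equation}
To see this, fix $x$ and put $\varphi(y)=y/(p(x|c)+\epsilon'+\sqrt y)$. For $c'\in\cB\cup\{c\}$ with the same $x$-level as $c$, the $x$-term of $\ell^{\epsilon'}_{c'}$ is within a constant factor of $\varphi(f(c')^2)$. The function $\varphi$ is increasing and subadditive, and $\varphi(y)\le\sqrt y$. Applying it to \eqref{eq:cover} and summing over $x$ gives \eqref{eq:transfer}.

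Take $\vartheta=\theta_n$ and $\epsilon'=\nu$, and average \eqref{eq:transfer} over $\kappa\ge1$ disjoint covers. By regularity, $\ell_c^\nu(\theta_n,\vartheta')\lesssim\beta/\kappa$ for all $\vartheta'\in\cC(\cD)$. With the approximate triangle inequality and $u\le2$, this proves the bound on $u$.

For the score, let $C$ be a large absolute constant. If $\kappa\le C\beta/\epsilon$, use $\sigma\le\epsilon/\beta$. Otherwise fix $\vartheta\in\cC(\cD)$. If $\vartheta$ fails to $\epsilon$-match at $c'$, then $\ell^\nu_{c'}(\theta_n,\vartheta)\ge\epsilon/10$. By regularity, this happens for $\mathcal O(\beta/\epsilon)\le\kappa/2$ samples. By the previous paragraph, it does not happen at $c$. Averaging \eqref{eq:transfer} over the remaining covers gives, for every $\vartheta'$,
\[
\ell_c^\epsilon(\vartheta,\vartheta')\lesssim\frac{\ell_\cD^\epsilon(\vartheta,\vartheta')}\kappa+S\nu\le\frac{\ell_\cD^\epsilon(\vartheta,\vartheta')+1/M}\kappa .
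\]
Thus $\sigma\lesssim1/\kappa$. \qed

\section{Proofs of Lemmas \ref{l:step} and \ref{l:bonus}}\label{p:step}
\emph{A change of measure.} Fix $(\xi,a)$. The observed states $(x_n)_{n\in a}$ have product laws $P=\bigotimes p_n$ under $\theta$ and $Q=\bigotimes q_n$ under $\tilde\theta$. Put $\delta_n=p_n-q_n$ and $\ell=\sum_{n\in a}\ell^{\epsilon'}_{c_n}(\theta_n,\tilde\theta_n)$. Then $\sum_n\|\delta_n\|_1\le\sqrt{3K\ell}$.

For $f$ of span at most $\Delta$, let $f_n=\E_Q[f|x_n]-Qf$ and $v(f)=\sum_{n\in a}\E_Qf_n^2$. By orthogonality, $v(f)\le\Var_Qf$. We show that
\begin{equation}\label{eq:com}
|(Q-P)f|\le\sqrt{\ell\,\big(2v(f)+\epsilon'SK\Delta^2\big)}+2K\Delta\ell .
\end{equation}
Telescoping twice writes $P-Q$ as $\sum_n\delta_n\otimes\bigotimes_{n'\ne n}q_{n'}$ plus a remainder. The remainder has total mass zero and $\ell_1$ norm at most $\frac12(\sum_n\|\delta_n\|_1)^2$, so it contributes at most $K\Delta\ell$. The main term contributes at most $Z=\sum_{n,x}|\delta_n(x)f_n(x)|$. Since $p_n+q_n\le2q_n+|\delta_n|$ and $|f_n|\le\Delta$, Cauchy--Schwarz gives
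\[
Z^2\le\ell\,\big(2v(f)+\Delta Z+\epsilon'SK\Delta^2\big).
\]
Solving for $Z$ proves \eqref{eq:com}.

\emph{Proof of Lemma~\ref{l:step}.} Let $U_n(\xi)$ be the infimum of $h$ over the $n$th context, with the others fixed. Put $W_n=h-U_n\in[0,H]$, and let $r^n(\xi)\ge0$ be the contribution of arm $n$ to $r(\xi)$.

Under a fixed action, the other arms move independently of the $n$th context. So \eqref{eq:bell}, applied for each value of that context, gives $\rho(\tilde\theta)+U_n\ge r-r^n+QU_n$. Subtracting this from $\rho(\tilde\theta)+h=r+g+Qh$ yields $W_n-QW_n\le r^n+g$. Hence
\[
\Var_QW_n\le Q(W_n^2)-W_n^2+2H(r^n+g).
\]
For $n\in a$, the next value of $U_n$ is independent of $x_n$. The $n$th term of $v(h)$ is therefore at most $\Var_QW_n$. With $\Phi=\sum_nW_n^2\in[0,NH^2]$, we obtain
\[
v(h)\le Q\Phi-\Phi+2H(K+Ng).
\]
Set $F=h+\eta\Phi$, which has span at most $2NH$. Since $\eta NH\le1$,
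\begin{equation}\label{eq:sub}
\rho(\tilde\theta)-r+\eta v(h)\le QF-F+3g+2\eta HK .
\end{equation}

Apply \eqref{eq:com} to $h$ with $\epsilon'=\epsilon$ and $\Delta=NH$, and bound $(Q-P)\Phi$ by total variation:
\begin{align*}
(Q-P)h&\le\sqrt{\ell(2v(h)+HK)}+2KNH\ell\le\eta v(h)+\tfrac12\eta HK+\tfrac5{2\eta}\ell,\\
\eta(Q-P)\Phi&\le\eta NH^2\sqrt{K\ell}\le\tfrac12\eta HK+\tfrac1{2\eta}\ell .
\end{align*}
We also have $(Q-P)F\le2NH$. Substituting the better of the two bounds in \eqref{eq:sub} proves the lemma. \qed

\emph{Proof of Lemma~\ref{l:bonus}.} For $0<\gamma<1$, iterate $U\mapsto\max_a\{b+\gamma P_\theta(r+U)\}$ from $U=0$. Put $A=\tau(G+1)-1$. We claim that every iterate changes by at most $A$ when one context is altered without changing its age, and by at most $A+G+1$ when it is altered arbitrarily.

It suffices to check the induction step for a fixed action. If the arm is not selected, both next contexts have age at least $2$, so $r$ is unaffected and both bounds are inherited. If it is selected, both next contexts have age $1$, and $r+U$ varies by at most $A+1$ with the observed state. This gives the bound $G+A+1$. When the ages agree, the two laws of the observed state are within total variation $1-1/\tau$, because multiplying by a stochastic matrix cannot increase this distance. This gives $G+(1-1/\tau)(A+1)=A$.

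The discounted value $V_\gamma$, the limit of $r+U$, thus has arm span at most $A+G+2=(\tau+1)(G+1)$. Fix $\xi_0$. The state space is countable, so $V_\gamma-V_\gamma(\xi_0)$ and $(1-\gamma)V_\gamma(\xi_0)$ converge pointwise along some sequence $\gamma\to1$. Transitions have finite support, so the limits solve \eqref{eq:bellb}. Iterating \eqref{eq:bellb} identifies $\rho(\theta,b)$ as the limit of the optimal $t$-slot average of $r+b$. The remaining assertions follow. \qed

\section{Proof of Theorem \ref{th:trig}}\label{p:trig}
Two observations are used here and in Appendix~\ref{p:sched}. Replacing $r(\xi_{t+1})$ by $r(\xi_t)$ changes the regret by at most $K$. Also, if $F$ is chosen at the start of an episode, the sum of $P_\theta F-F$ over that episode has conditional expectation at most the span of $F$.

\emph{Number of episodes.} Let $L$ be the number of episodes. Let $Z_l$ be the total width of all agents' observations in episode $l$, and let $Z_l'$ be the same sum without the last slot.

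Within an episode, $\mathbf 1\{\text{no request yet}\}\exp(\text{accumulated width}/2)$ is a supermartingale. Given the past at the start of the episode, we thus have $\Prb(Z_l'>z)\le e^{-z/2}$. In particular, $\E\sum_lZ'_l\le2\E L$.

Let $\mathcal E$ be the event that the $N$ pooled streams are regular and that $Z'_l\le2\iota$ for all $l$. Then $\Prb(\mathcal E^c)\le(3N+T)\nu\le1/T$. By a union bound over the requests, an episode ends by a request with $Z_l<1$ with conditional probability at most $1/2$. Hence
\[
\E L\le\tfrac12\E L+1+\E\,|\{l:Z_l\ge1\}| .
\]
Lemma~\ref{l:count}, summed over the arms, bounds the last count by $\mathcal O(\Lambda)$ on $\mathcal E$. The count never exceeds $T$, so $\E L\lesssim\Lambda$.

\emph{The bound with $\sqrt{HK\Lambda}$.} On $\mathcal E$, we have $\rho(\tilde\theta)\ge\rho(\theta)-1/T$ and $\ell^\epsilon_c(\theta_n,\tilde\theta_n)\le u(c;\cD_n)$. The actions played have $g=0$. Sum Lemma~\ref{l:step} over slots and agents. Use $e\le2NH$ in the last slot of each episode and on $\mathcal E^c$, and $e\le3u/\eta$ otherwise. This gives
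\[
\Reg(T)\lesssim\eta HKT+\frac\Lambda{M\eta}+NH\Lambda .
\]
Take $\eta=\min\{1/(KNH^2),\sqrt{\Lambda/(MHKT)}\}$.

\emph{The bound with $HSN\iota^{3/2}$.} For the actions played, $\rho(\tilde\theta)-r=P_\theta h-h+(Q-P_\theta)h$. The last term is at most $NH$. On $\mathcal E$, changing one arm's law at a time also bounds it by $H\sum_{n\in a}\sqrt{u(c_n;\cD_n)}$. We use the second bound outside the last slots of episodes.

By the definition of $\cC$, we have $u(c;\cD)\lesssim S\iota/(1+\#(c;\cD))$. Fix an arm and a context, observed $y_l$ times in episode $l$. On $\mathcal E$, its total width outside last slots is at most a constant times
\[
S\iota\sum_l\min\Big\{1,\frac{y_l}{1+y_1+\dots+y_{l-1}}\Big\}\lesssim S\iota^2 .
\]
Dividing by the age $k$ and summing over arms and contexts gives $\sum u/k\lesssim NS^2\iota^3$. The ages at which one agent observes one arm sum to at most $2T$, so $\sum k\le2MNT$. By Cauchy--Schwarz, $\sum\sqrt u\lesssim SN\sqrt{\iota^3MT}$. Thus $\Reg(T)\lesssim HSN\sqrt{\iota^3T/M}+NH\Lambda$. \qed

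\section{Proof of Theorem \ref{th:sched}}\label{p:sched}
Let $\mathcal E$ be the event that the local and pooled streams of all arms and phases are regular. There are at most $N(M+1)T$ streams, so $\Prb(\mathcal E^c)\le1/T$. Write $P=P_\theta$ and $\Psi=4N\tau(1+\lambda\sigma_0)$. The choice of $\sigma_0$ gives
\begin{equation}\label{eq:Psi}
K^2\Psi\Lambda\le4B+\lambda Nd .
\end{equation}
In phase $j$ we apply Lemma~\ref{l:step} with $\eta=\eta_j$, where
\[
\eta_0=\min\Big\{\frac1{KNH^2},\sqrt{\frac\Lambda{HKT_0}}\Big\},\qquad\eta_j=\min\Big\{\frac1{KNH^2},\sqrt{\frac{\Lambda q_j}{MHKT_j}}\Big\}\quad(j\ge1).
\]
Thus $\eta_jHKT_j\le X$. Let $\langle f\rangle_j$ denote the expected sum of $f$ over the slots of phase $j$, averaged over the agents. Put $\Reg_j=\langle\rho(\theta)-r\rangle_j$. By \eqref{eq:bell}, $\Reg_j\ge-NH$. Until Step 4, no implied constant depends on $C_1$.

\emph{Step 1: one local episode.} Let $\tilde\theta$ and $b$ be its model and bonus, and let $Q,g,F,e$ be as in Lemma~\ref{l:step}. By Lemma~\ref{l:bonus}, we can shift $\psi=h_{\tilde\theta,b}-h_{\tilde\theta}$ to take values in $[0,\Psi]$. At the action played, subtracting \eqref{eq:bell} from \eqref{eq:bellb} gives
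\[
y:=\rho(\tilde\theta,b)-\rho(\tilde\theta)+g=b+Q\psi-\psi,\qquad y\ge g\ge0 .
\]
Let $F'=(\psi+\Psi)^2/(2\Psi)$. As a function of $\psi$, it has slope in $[1,2]$. Hence $\Var_QF'\le4\Var_Q\psi$, and
\[
QF'-F'\ge\frac{\Var_Q\psi}{2\Psi}+y-2b .
\]
Apply \eqref{eq:com} with $\epsilon'=\nu$ and $\Delta=2\Psi$, writing $\ell^\nu$ for the divergence there. Using $\sqrt{\ell^\nu z}\le z/(16\Psi)+4\Psi\ell^\nu$, we get
\[
(Q-P)F'\le\frac{\Var_Q\psi}{2\Psi}+\frac\Psi T+8K\Psi\ell^\nu .
\]
So $y\le2b+PF'-F'+\Psi/T+8K\Psi\ell^\nu$. Combine this with Lemma~\ref{l:step}. With $F''=F+3F'$, whose span is $\mathcal O(\Psi)$,
\begin{equation}\label{eq:local}
\rho(\tilde\theta,b)-r\le PF''-F''+6b+\frac{3\Psi}T+24K\Psi\ell^\nu+3\eta_jHK+e .
\end{equation}

\emph{Step 2: one phase.} Fix an agent, and work on $\mathcal E$. Every local episode but the last accumulates $u+\sigma\ge1$. By Lemma~\ref{l:count}, there are $\mathcal O(\Lambda)$ local episodes in the phase. In each of them the widths sum to at most $1+2K$, and the scores to at most $1+K\sigma_0\le2$. Over the phase we therefore have
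\begin{equation}\label{eq:sums}
\sum_t\ell^\nu\le\sum_tu\lesssim K\Lambda,\qquad\sum_tb\lesssim\lambda Nd,
\end{equation}
where the second bound uses Lemma~\ref{l:count} again.

For the analysis, define $\sigma^*(c;\cD)$ as in \eqref{eq:scores}, but with $\vartheta$ fixed at the true parameter. It can only decrease when data are added, and $\sigma^*\le\sigma$ on $\mathcal E$. Let $\sigma^*_{j,m}$ be the family of these functions, one per arm, for the data of agent $m$ at the end of phase $j$. Put
\[
\bar\sigma_j=\frac1M\sum_m\sigma^*_{j,m},\qquad\omega_j=\E\,\rho(\theta,\lambda\bar\sigma_j)-\rho(\theta)\ge0 .
\]
A small $\omega_j$ means that no policy can collect much of the remaining score without losing reward.

On $\mathcal E$, optimism and monotonicity give $\rho(\tilde\theta,b)\ge\rho(\theta,\lambda\sigma^*_{j,m})-1/T$ in every local episode of agent $m$. By convexity, the average over $m$ of $\rho(\theta,\lambda\sigma^*_{j,m})$ is at least $\rho(\theta,\lambda\bar\sigma_j)$.

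Now sum \eqref{eq:local} over the phase and average over the agents. All terms are $\mathcal O(K^2\Psi)$ per slot, so $\mathcal E^c$ contributes $\mathcal O(K^2\Psi)$. By \eqref{eq:Psi} and \eqref{eq:sums},
\begin{equation}\label{eq:phase}
T_j\omega_j+\Reg_j\le\mathcal O(X+\lambda Nd)+\langle e\rangle_j .
\end{equation}

\emph{Step 3: the estimation error.} In phase $0$, on $\mathcal E$, each local episode contributes at most $3/\eta_0+2NH$ to the sum of $e$. Hence $\langle e\rangle_0\lesssim\Lambda/\eta_0\lesssim X$.

Let $j\ge1$ and work on $\mathcal E$. Fix an arm $n$, a context $c$ and $\tilde\theta_n\in\mathcal G_n$. Let $\cD^m$ be agent $m$'s data on this arm from phase $j-1$. Regularity of the pooled stream gives $\sum_m\ell^\epsilon_{\cD^m}(\theta_n,\tilde\theta_n)\lesssim\beta$.

Suppose that $\bar\sigma_{j-1}(c)<\sigma_0/2$ for this arm. At least half of the agents have $\sigma^*_{j-1,m}(c)\le2\bar\sigma_{j-1}(c)<\sigma_0$, and one of them has $\ell^\epsilon_{\cD^m}(\theta_n,\tilde\theta_n)\lesssim\beta/M$. That agent's score is below the cap, so its definition yields
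\[
\ell_c^\epsilon(\theta_n,\tilde\theta_n)\lesssim\frac\beta M\,\bar\sigma_{j-1}(c).
\]
If instead some selected arm has $\bar\sigma_{j-1}(c)\ge\sigma_0/2$, use $e\le2NH$. In both cases,
\[
e(\xi,a)\le\alpha_j\bar\sigma_{j-1}(\xi,a),\qquad\alpha_j=C\Big(\frac\beta{M\eta_j}+\frac{NH}{\sigma_0}\Big),
\]
for an absolute constant $C$. We have $KNH^2\Lambda\lesssim B$ and $N^2Hd/\sigma_0\lesssim B$. So \eqref{eq:X} gives $Nd\,\alpha_jq_j\le C'X$ for an absolute constant $C'$.

The function $\bar\sigma_{j-1}$ is determined at the start of phase $j$. Use \eqref{eq:bellb} for the true model and the bonus $\lambda\bar\sigma_{j-1}$, as an inequality at the actions played. Summing over the phase gives
\[
\lambda\langle\bar\sigma_{j-1}\rangle_j\le T_j\omega_{j-1}+\Reg_j+\Psi .
\]

\emph{Step 4: closing the recursion.} Take $C_1=2C'$, so that $\alpha_jq_j\le\lambda/2$. Let $Y=\max_j(T_j\omega_j+\Reg_j+NH)$, which is finite. Then $T_{j-1}\omega_{j-1}\le Y$ and $\Reg_j\le Y$. For $j\ge1$, Step 3 gives
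\[
\langle e\rangle_j\le\frac{\alpha_jq_j}\lambda(Y+\Psi)+2NH\le\frac Y2+\mathcal O(X),
\]
where $2NH$ accounts for $\mathcal E^c$. By \eqref{eq:phase}, $Y\le Y/2+\mathcal O(X)$. Hence $\Reg(T)\le K+(R+1)Y\lesssim(R+1)X$.

\emph{Step 5: the schedules.} Cutting off a schedule does not increase $X$. For (i), put $\varrho=T/M^{1-2^{-R}}$, so that $T_j\le\varrho M^{1-2^{-j}}+1$. Then $T_0\le\varrho+1$. For $j\ge1$, we have $q_j\le3M^{2^{-j}}\le3\sqrt M$ and $T_jq_j/M\le3(\varrho+1)$. Thus $X\lesssim\sqrt{HK\Lambda\varrho}+B\sqrt M$.

For (ii), we have $T_0\le T/M+1$, $q_j\le3$ and $T_j\le T$. Thus $X\lesssim\sqrt{HK\Lambda T/M}+B$. \qed

\section{Proof of Theorem \ref{th:low}}\label{p:low}
\emph{The instances.} Use the states $0$ and $1$, with rewards $0$ and $1$. Any further states behave like $0$ and are never entered. Let $q=1/(2\tau)$ and $0<\Delta\le1/4$, and let $z$ be a set of \emph{good} arms. A passive arm moves to $0$. An active arm moves from $1$ to $0$ with probability $q$, and from $0$ to $1$ with probability $p_n=q(1+\Delta\mathbf 1\{n\in z\})$. Assumption~\ref{a:contr} holds. All initial contexts are $(0,2)$, so all arms start in state $0$.

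Let $|z|=K$. Always selecting $z$ shows that $\rho\ge K\frac{1+\Delta}{2+\Delta}$. Fix an agent. Let $G_n$ be its expected reward from arm $n$, and $N_n$ its expected number of selections of that arm. The arm can be in state $1$ only just after a selection, so $G_n\le(1-q)G_n+p_n(N_n-G_n)$. That is, $G_n\le N_np_n/(p_n+q)$. The agent's regret is therefore at least
\begin{equation}\label{eq:bad}
\Big(\frac{1+\Delta}{2+\Delta}-\frac12\Big)\sum_{n\notin z}N_n\ge\frac\Delta5\sum_{n\notin z}N_n .
\end{equation}

\emph{A long phase.} Let the rounds follow the slots $t_0\le\dots\le t_{R-1}$, and set $t_{-1}=0$ and $t_R=T$. Put $\varrho=T/M^{1-2^{-R}}$. Take the first $j\ge0$ with $t_j\ge\varrho M^{1-2^{-j}}$; the index $R$ qualifies. Then $t_j^2\ge\varrho t_j$ and $t_j^2\ge\varrho Mt_{j-1}$. With $I=Mt_{j-1}+t_j$, this gives $t_j^2/I\ge\varrho/2$.

Choose $\Delta=\frac14\sqrt{N\tau/(KI)}$. It is at most $1/4$, because $I\ge T/M\ge\tau N/K$.

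\emph{Testing.} Fix an agent and a slot $t\le t_j$. Its action $a$ is determined by the random bits, all data up to $t_{j-1}$, and its own data up to $t_j$. These comprise at most $KI$ observations. Let $\Prb_z$ denote their law.

Making arm $n$ good changes only the observations of that arm, each by a divergence of at most $\mathrm{kl}(q,q(1+\Delta))\le\Delta^2/\tau$. So, for any set $y$ of $K-1$ arms, the chain rule gives
\[
\frac1{N-K+1}\sum_{n\notin y}\mathrm{KL}(\Prb_y\|\Prb_{y\cup\{n\}})\le\frac{2KI\Delta^2}{N\tau}=\frac18 .
\]
Draw $y$ uniformly, and then distinct $n,n'\notin y$ uniformly. Pinsker's inequality, Jensen's inequality and the triangle inequality through $\Prb_y$ give
\[
\E\big[\Prb_{y\cup\{n\}}(n\in a)-\Prb_{y\cup\{n'\}}(n\in a)\big]\le\tfrac12 .
\]
Let $w$ be the expected number of bad arms in $a$ when $z$ is a uniform $K$-set. The left side equals $\frac{K-w}K-\frac w{N-K}\ge1-\frac{2w}K$, so $w\ge K/4$. By \eqref{eq:bad}, the regret averaged over $z$ is at least $\Delta Kt_j/20\ge\sqrt{\tau KN\varrho}/120$.

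For unrestricted communication, use all $T$ slots and $I=MT$. For memoryless channels, take $\tau=2$ and let channel $n$ be i.i.d.\ Bernoulli$(p_n)$. A bad selection then costs $\Delta/4$, and the testing argument is unchanged. \qed

\section{Proofs of Propositions \ref{pr:trig} and \ref{pr:need}}\label{p:props}
\emph{Proof of Proposition~\ref{pr:trig}.} Use the instances of Appendix~\ref{p:low}, and let $\Prb_0$ refer to $z=\emptyset$. We may give all random bits to every agent at the start. Let $s_0,s_1,\dots$ be the times of the rounds, with $s_{-1}=0$ and with $s_j=\infty$ for rounds that are not held. No requests are made after $R$ rounds, so $s_R=\infty$.

Put $\varrho=T/M^{1-2^{-R}}$, $t_j=\lceil\varrho M^{1-2^{-j}}\rceil$ and $t_{-1}=0$. The events $A_j=\{s_{j-1}\le t_{j-1},\,s_j>t_j\}$, $0\le j\le R$, cover the sample space. Fix $j$ with $\Prb_0(A_j)\ge1/(R+1)$. Put $I=Mt_{j-1}+t_j\ge\tau$, so that $t_j^2/I\gtrsim\varrho$. Set
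\[
\alpha=2+\log M,\qquad\Delta=\frac c\alpha\sqrt{\tau/I},
\]
for a small absolute constant $c$. Let $\Prb'$ refer to either instance with one good arm.

Under $\Prb_0$, the likelihood ratio of one observation is $1+Z$, with $|Z|\le\Delta$, conditional mean zero, and conditional variance at most $\Delta^2/\tau$. Its moments of orders $\alpha$ and $-1$ are thus $1+\mathcal O(\alpha^2\Delta^2/\tau)$. So the likelihood ratio $\mathcal L$ of at most $I$ adaptively chosen observations satisfies $\E_0\mathcal L^\alpha\le2$ and $\E_0\mathcal L^{-1}\le2$.

On $\{s_{j-1}\le t_{j-1}\}$, let each agent continue from $s_{j-1}$ to $t_j$ as if no further round took place. Given the history at $s_{j-1}$, these continuations are independent. The event $A_j$ occurs exactly when none of them contains a request, and then they coincide with the real run.

Let $p$ and $p'$ be one agent's conditional probabilities of a request under $\Prb_0$ and $\Prb'$. H\"older's inequality gives
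\[
p'\le2p^{1-1/\alpha}\le2e(p+1/M),\qquad1-p'\ge(1-p)^2/2 .
\]
Use the first bound if $p+1/M\le1/(4e)$, and the second otherwise. In both cases $1-p'\ge e^{-11/M}(1-p)^{11}$.

Fix an agent $m$ and a slot $t\le t_j$. Let $\pi$ and $\pi'$ be the conditional probabilities that no other agent makes a request. By independence, $\pi'\ge e^{-11}\pi^{11}$. Let $E$ be the event that $s_{j-1}\le t_{j-1}$, that $m$ makes no request in its continuation, and that in slot $t$ it selects the arm that is bad under $\Prb'$. Both $E$ and $\pi$ are determined by at most $I$ observations. Hence
\[
\Prb_0(E\cap A_j)=\E_0[\mathbf 1_E\pi]\le\sqrt2\,\big(\E'[\mathbf 1_E\pi^2]\big)^{1/2}\le\sqrt2\,\big(\E'[\mathbf 1_E\pi^{11}]\big)^{1/11}\le\sqrt2\,e\,\Prb'(E\cap A_j)^{1/11}.
\]
The left sides for the two choices of the good arm sum to $\Prb_0(A_j)$. Averaged over these choices, a bad selection thus has probability $\gtrsim(R+1)^{-11}$. By \eqref{eq:bad}, the regret is $\gtrsim\Delta t_j(R+1)^{-11}$, as claimed. \qed

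\emph{Proof of Proposition~\ref{pr:need}.} Use the round times $t_j$ of Appendix~\ref{p:low}. Let $\chi=1-1/S$ and $\varrho=T/M^{1-\chi^R}$. Take the first $j$ with $t_j\ge\varrho M^{1-\chi^j}$. Then
\[
t_j\ge\varrho\ge4S,\qquad t_j^S\ge\varrho Mt_{j-1}^{S-1}.
\]

The dynamics will not depend on the actions. Each arm first passes through $k=S-2$ dormant states of reward $1/2$, leaving each with probability $\gamma=4k/t_j$ per slot. It then wakes up. From then on its state and reward are i.i.d.\ Bernoulli, with mean $1/2$ for the good arm and $1/2-\Delta$ for the bad arm. The initial context is the first dormant state with age $2$. The good arm has expected reward $1/2$ in every context, so \eqref{eq:bell} holds with $\rho=1/2$ and $h=r$.

An arm is awake in slot $t\ge1$ with probability at most $(2\gamma t)^k$. The expected number of observations of awake arms available to a fixed agent up to slot $t_j$ is therefore at most
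\[
I=t_j+2Mt_{j-1}(2\gamma t_{j-1})^k\le C_St_j^2/\varrho .
\]
The dormant trajectories have the same law for both choices of the good arm. Condition on them, and apply the chain rule and Pinsker's inequality. For $\Delta=c/\sqrt I$ with $c$ small, the two joint laws of these trajectories and the agent's information are within total variation $1/8$.

By Markov's inequality, both of the agent's arms are awake in slot $\lfloor t_j/2\rfloor$ with probability at least $1/4$. In each later slot up to $t_j$, the probabilities of selecting an awake bad arm in the two instances thus sum to at least $1/8$. Such a selection costs $\Delta$, and no slot has negative expected regret. Hence one of the instances has regret $\gtrsim\Delta t_j\ge c\sqrt{\varrho/C_S}$. \qed

\end{document}
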